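# A Square Law for the Sample Mean under Subsample Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subsampling inference rests on the premise that a small random subsample of locally dependent data is likely to be independent. This paper asks what that premise alone implies for the full sample. Suppose that $b$ of the $n$ observations, drawn at random, are mutually independent with probability at least one half. Nothing is assumed about the other draws. When $b\le\sqrt n$ and the variances are bounded, the mean of all $n$ observations has standard deviation $O(1/b)$, as if there were $b^2$ independent observations. The best constant is found for $1\ll b\ll\sqrt n$. The same rate holds for any even moment that is bounded for the observations, and it suffices that the mixed moments within a typical subsample be small. For bounded observations and $b\le\sqrt n$, the optimal confidence interval at level $1-\alpha\ge0.95$ has length of order $\min\{1,\log(1/\alpha)/b\}$. When $b/\sqrt n\to\infty$, the ordinary $t$-test for a common mean is asymptotically valid under uniform square integrability and a nondegenerate variance, and this threshold is sharp.

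**Key words.** Randomized Subsampling; Ordering-Free Inference; Moment Inequalities; Birthday Problem; Switching Lemma

**JEL Classification:** C01, C12, C13

> *By a small sample we may judge of the whole piece.* (Cervantes, *Don Quixote*)

## 1. Introduction

A researcher often believes that a large cross-section is only locally dependent without knowing which units depend on which. For this situation, Song (2016) proposed tests that aggregate many randomly drawn subsamples. The motivation is that a few units picked at random are unlikely to be related, whatever the dependence ordering may be.

The formal theory asks for more than this motivation provides. Song (2016) restricts the *average* dependence among $k$ randomly chosen observations, for $k$ up to eight, at rates that become faster with $k$. Such conditions constrain the rare dependent draws as well as the typical ones. Leung (2022) assumes instead that the full-sample mean converges at a given rate. This paper asks what follows from the motivation itself: if one randomized subsample of size $b$ is likely to be independent, how accurate is the mean of the whole sample?

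The obvious answer is $b^{-1/2}$, the accuracy of the subsample. The correct answer for $b\le\sqrt n$ is $b^{-1}$. This paper calls this the *square law* and proves it in three forms.

The first form concerns the variance. It is a sharp inequality between the variance of the sample mean and the probability that a subsample contains no positively correlated pair. The second form concerns higher even moments and allows approximate independence. The $k$-th moment of the centered sample mean is an average of mixed moments over all $k$-tuples. Given bounded $k$-th moments, it is shown to be controlled by the *median* across subsamples of their average positive mixed moment, up to a term of order $b^{-k}$. The third form concerns bounded observations. It places the cumulant generating function of the sample mean within $O(|u|/b)$ of its value under independence, at every argument $|u|\le b$.

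These inequalities have three consequences for inference. Under mild moment conditions, the dependence can be ignored in the $t$-test if $b/\sqrt n\to\infty$, while no fixed multiple of $\sqrt n$ is enough. Under eighth moments and $b\le\sqrt n$, Song's M-type and U-type tests can aggregate $o(b)$ and $o(b^2)$ subsamples of size $b$, respectively. These orders are sharp when $b=o(\sqrt n)$. Finally, for bounded observations there is a finite sample confidence interval whose length has the optimal order in both $b\le\sqrt n$ and the confidence level.

The approach has limitations. The size $b$ is assumed and is not estimated. The exponential inequality and the central limit theorem require a typical subsample to be exactly independent. The moment inequality carries a factor $k^2$, while only a factor of order $k$ is shown to be necessary.

**Literature Review:** Besides Song (2016) and Leung (2022), Lunde (2027) studies subsamples of data with unobserved dependence. He proves that they are nearly independent in a class of network models. The present paper goes in the opposite direction, from the subsample to the full sample. Kojevnikov and Song (2023) give impossibility results when dependence within large clusters is unknown.

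Random index sets are a familiar tool in the study of concentration. Schmidt, Siegel and Srinivasan (1995) and Impagliazzo and Kabanets (2010) derive tail bounds from product moments. Hązła and Holenstein (2015) and Pelekis and Ramon (2015) work with averages of these moments over index sets, and Saks, Srinivasan and Valieva (2026) make further use of the randomness of the index set. The proof of Theorem 2.3 starts from the random subset device of Impagliazzo and Kabanets. The difficulty here is that the hypothesis gives no direct bound on the average, because half of the subsamples are unrestricted. Another strand covers the sample by independent or nearly independent sets (Janson (2004), Gradwohl and Yehudayoff (2008), Lampert, Ralaivola and Zimin (2018)). A cover by sets of size $b$ gives the rate $b^{-1/2}$. The rate $b^{-1}$ does not appear to have been obtained from subsample independence alone.

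When any two observations are either identical or independent, Theorem 2.1 reduces to a bound for the birthday problem of the kind given by Wiener (2005). The proof of Theorem 2.2 uses the switching lemma of Håstad (1987) through a Fourier argument of Mansour (1995). The use of the inequality of Harris (1960) to remove a monotone conditioning is in the spirit of Boppana and Spencer (1989). The lower bound in Theorem 2.6 builds on the standard linear construction of partially independent bits, as in Alon, Babai and Itai (1986).

**Organization of the Paper:** Section 2 defines subsample independence, gives examples, and presents the inequalities and their consequences. Section 3 concludes. The appendix contains the proofs.

## 2. Inference on the Mean under Subsample Independence

### 2.1. The Basic Set-Up

Let $X_1,\dots,X_n$ be integrable real random variables whose joint distribution may change with $n$. Write $[n]=\{1,\dots,n\}$, $\|Y\|_k=(\mathbf E|Y|^k)^{1/k}$, and
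$$
\overline X_n=\frac1n\sum_{i=1}^nX_i,\qquad \mu_0=\mathbf E\overline X_n,\qquad Z_i=X_i-\mathbf EX_i,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(X_i-\overline X_n)^2 .
$$
The marginal distributions may differ across $i$. All random indices are drawn independently of the data. If there is a common shock, the results of Section 2.3 can be applied to the conditional distribution given the shock.

### 2.2. Ordering-Free Independence Measure

Call $A\subset[n]$ *independent* if $(X_i)_{i\in A}$ are mutually independent. Let $S_b$ be a uniformly distributed subset of $[n]$ of size $b$. This is the index set of a randomized subsample in the sense of Song (2016). Define
$$
p_n(b)=P\{S_b\text{ is independent}\}.
$$
The function $p_n$ is nonincreasing and is unchanged when the observations are relabeled. It does not decrease when each $X_i$ is replaced by a function of $X_i$.

**Example 1: Dependency Graphs.** Suppose that there is a graph on $[n]$, with average degree $\bar d$, such that every set spanning no edge is independent. A union bound gives
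$$
p_n(b)\ge1-\binom b2\frac{\bar d}{n-1},
$$
so $p_n(b)\ge1/2$ for $b$ of order $\sqrt{n/(\bar d+1)}$. The square law is a converse of this birthday calculation that does not need the graph.

One case will be used repeatedly. The *one-cluster array with parameter $b$* consists of $\lfloor n/b\rfloor$ copies of one symmetric random sign $\xi$, the other observations being independent symmetric signs. It has $p_n(b)\ge1-\binom b2b^{-2}\ge1/2$.

**Example 2: Dyadic Observations.** Take any simple graph with $n$ edges, and let $\Lambda$ be the spectral radius of its adjacency matrix. The nodes carry i.i.d. uniform positions $U_v$ on the circle $\mathbf R/\mathbf Z$. On the edge $e=vw$ we observe $X_e=g_e(U_v-U_w)$. The differences along a forest are i.i.d., so every forest is independent.

The squared eigenvalues of the adjacency matrix sum to $2n$. Hence $\Lambda\le\sqrt{2n}$, and there are at most $n\Lambda^{l-2}/l$ cycles of length $l$. With $b=\lfloor(n^2/\Lambda)^{1/3}/4\rfloor$,
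$$
1-p_n(b)\le\sum_{l\ge3}\frac{n\Lambda^{l-2}}{l}\Big(\frac bn\Big)^l\le\frac1{96}.
$$
Thus $b$ is at least of order $\sqrt n$ on every graph, and $b/\sqrt n\to\infty$ if $\Lambda=o(\sqrt n)$. On a complete graph, linking the observations that share a node and using Example 1 would give only the order $n^{1/4}$.

**Example 3: An Aggregate among the Observations.** Let $X_1,\dots,X_{n-1}$ be i.i.d. $N(0,1)$, and let $X_n$ be their standardized sum. Then $p_n(b)\ge1-b/n$. Song's coefficient $\lambda_n(k)$ averages, over sets of size $k$, the strongest correlation across the least dependent split of the set. Here $\lambda_n(k)\ge kn^{-3/2}$, because $X_n$ has correlation $(n-1)^{-1/2}$ with each of the others. His condition $b^8\lambda_n(8)\le C$ therefore requires $b=O(n^{3/16})$, on account of a single observation.

### 2.3. Finite Sample Theory

#### 2.3.1. The Variance

**Theorem 2.1.** *Suppose that $\operatorname{Var}(X_i)\le\sigma^2$ for all $i$, where $\sigma>0$. Let $\Gamma$ be the covariance matrix of the observations, and let $\rho=\|\overline X_n-\mu_0\|_2/\sigma$. If $I_1,\dots,I_b$ are i.i.d. uniform on $[n]$, then*
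$$
P\{\Gamma_{I_sI_t}\le0\text{ for all }s\ne t\}\le(1-\rho)^{b-1}\big(1+(b-1)\rho\big).\tag{2.1}
$$
*In particular, for $b\le n$,*
$$
p_n(b)\prod_{j=1}^{b-1}\Big(1-\frac jn\Big)\le(1-\rho)^{b-1}\big(1+(b-1)\rho\big),\tag{2.2}
$$
*and for $2\le b\le\sqrt n$,*
$$
\|\overline X_n-\mu_0\|_2\le\frac{2\sigma\log(4/p_n(b))}{b-1}.\tag{2.3}
$$

The right side of (2.1) is the probability that a binomial $(b,\rho)$ variable is at most one. The bound is sharp for every $b$ and $\rho$. To see this, let a fraction $r$ of the observations be copies of one variable and let the others be independent, all with variance $\sigma^2$. As $n\to\infty$, we have $\rho\to r$, and the two sides of (2.1) have the same limit.

Now suppose that $p_n(b)\ge1/2$, $b\to\infty$ and $b^2/n\to0$. Let $x_*$ be the positive root of $(1+x)e^{-x}=1/2$. Then (2.2) gives
$$
\operatorname{Var}(\overline X_n)\le\big(x_*^2+o(1)\big)\frac{\sigma^2}{b^2},\qquad x_*^2=2.816\ldots
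$$
The same example with $r=x/b$ and $x\uparrow x_*$ shows that this constant is the best possible.

#### 2.3.2. Higher Moments under Approximate Independence

For a set $A$ of size $b\ge k$, define its average positive mixed moment by
$$
m_k(A)=\binom bk^{-1}\sum_{T\subset A:\,|T|=k}\Big(\mathbf E\prod_{i\in T}Z_i\Big)_+ .
$$

**Theorem 2.2.** *There is a universal constant $C$ with the following property. Let $k$ be even, $2\le k\le b\le\sqrt n$, and $\max_i\|Z_i\|_k\le M$. If $P\{m_k(S_b)\le\varepsilon\}\ge p$ for some $\varepsilon\ge0$ and $p>0$, then*
$$
\|\overline X_n-\mu_0\|_k\le C\log\Big(\frac ep\Big)\Big(\frac{k^2M}{b}+\varepsilon^{1/k}\Big).
$$

One can take $\varepsilon=0$ and $p=p_n(b)$, but much less is needed. Only products of exactly $k$ distinct observations enter, and only their positive expectations count. For bounded centered observations and $k\le8$, the recursion in the Supplemental Note of Song (2016) turns his conditions $b^j\lambda_n(j)\le C$ into $\mathbf Em_k(S_b)=O(b^{-k})$. Theorem 2.2 gives the rate $1/b$ when only the median of $m_k(S_b)$ is of this order.

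#### 2.3.3. Exponential Moments

**Theorem 2.3.** *Suppose that $X_i\in[0,1]$ for all $i$, and that $p_n(b)\ge p>0$ for some $1\le b\le n$. Then for all $|u|\le b$,*
$$
\Big|\log\mathbf Ee^{u\overline X_n}-\sum_{i=1}^n\log\mathbf Ee^{uX_i/n}\Big|\le\frac{|u|}{b}\log\frac2p .
$$

Over this range of $u$, the dependence changes the moment generating function no more than a shift of $\overline X_n$ by $\log(2/p)/b$ would. The theorem allows $b>\sqrt n$.

#### 2.3.4. Heuristics and Discussions

Let $S$ include each index independently with probability $b/n$. Averaging over $S$ with the data held fixed gives
$$
\mathbf E_S\prod_{i\in S}(1+Z_i)=\prod_{i=1}^n\Big(1+\frac{bZ_i}n\Big)\approx e^{b(\overline X_n-\mu_0)} .
$$
The product on the left has expectation one for every independent $S$. If all subsamples were independent, $b(\overline X_n-\mu_0)$ would thus have a bounded exponential moment. The subsampling noise, which is responsible for the rate $b^{-1/2}$, has been averaged out.

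The dependent subsamples must be discarded, and this distorts the sampling distribution. For exponential moments, monotonicity controls the distortion. Removing an index from an independent set leaves it independent, and it also increases a product of numbers in $[0,1]$.

For a polynomial moment there is no such monotonicity, and one must bound the effect of each group of indices on the chance that a subsample is retained. The event that a subsample contains no offending $k$-tuple is a conjunction of conditions on $k$ indices each. The switching lemma bounds the Fourier coefficients of any such event, regardless of the number and arrangement of the conditions. This is why no dependence ordering is needed.

### 2.4. Asymptotic Theory

**Assumption 2.1.** $\mathbf EX_i=\mu_0$ for all $i$, the variables $Z_i^2$ are uniformly integrable over $i$ and $n$, and $\sigma_n^2=n^{-1}\sum_i\mathbf EZ_i^2$ is bounded away from zero.

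#### 2.4.1. The Ordinary t-Test

**Theorem 2.4.** *Suppose that Assumption 2.1 holds, and that $\liminf_np_n(b_n)>0$ for a sequence with $b_n/\sqrt n\to\infty$. Then*
$$
\sqrt n(\overline X_n-\mu_0)/\hat\sigma\to_dN(0,1).
$$

No fixed multiple of $\sqrt n$ suffices. For the one-cluster array with parameter $\lfloor a\sqrt n\rfloor$, the limit is the sum of a standard normal variable and an independent $\xi/a$.

In Example 2, the theorem applies when $\Lambda=o(\sqrt n)$. A count of cycles thus recovers a spectral condition known from the theory of degenerate quadratic forms; see de Jong (1987) and Bhattacharya, Diaconis and Mukherjee (2017).

#### 2.4.2. Randomized Subsampling Tests

Draw subsets $A_1,\dots,A_{R_n}$ of size $b_n\ge2$ independently and uniformly. In the scalar case, the statistics of Song (2016) are
$$
S_M(\mu)=\frac{\big(\sum_r\sum_{i\in A_r}(X_i-\mu)\big)^2}{R_nb_n\hat\sigma^2},\qquad
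S_U(\mu)=\frac{\sum_r\sum_{i,j\in A_r:\,i\ne j}(X_i-\mu)(X_j-\mu)}{\sqrt{R_n}\,b_n\hat\sigma^2}.
$$
The M-type test rejects $\mu$ if $S_M(\mu)-R_nb_n/n$ exceeds the conditional $1-\alpha$ quantile of $S_M(\overline X_n)$ given the data. The U-type test compares $S_U(\mu)-\sqrt{R_n}(b_n-1)/n$ with the same quantile of $S_U(\overline X_n)$. The size at which independence is assumed may differ from $b_n$, and is denoted by $B_n$. Put
$$
\kappa_{M,n}=R_nb_n/B_n^2,\qquad\kappa_{U,n}=\sqrt{R_n}\,b_n/B_n^2 .
$$

**Theorem 2.5.** *Let $\alpha\in(0,1)$, $R_n\to\infty$, $B_n\le\sqrt n$, and $\tau\in\{M,U\}$.*

*(i) Suppose that Assumption 2.1 holds, $\sup_{i,n}\mathbf EZ_i^8<\infty$, and $\liminf_np_n(B_n)>0$. If $\kappa_{\tau,n}\to0$, then the $\tau$-type test rejects $\mu_0$ with probability tending to $\alpha$.*

*(ii) Suppose that $B_n=o(\sqrt n)$ and $\kappa_{\tau,n}\to\kappa\in(0,\infty)$. Then for the one-cluster array with parameter $B_n$, the lower limit of this rejection probability exceeds $\alpha$.*

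With $b_n=B_n$, the conditions in (i) read $R_n=o(b_n)$ and $R_n=o(b_n^2)$. Neither a bound on the $\lambda$-coefficient nor a rate for $\overline X_n$ is assumed.

### 2.5. Non-randomized Inference

Let $\mathscr P_n(b)$ be the set of joint distributions on $[0,1]^n$ that have a common mean and satisfy $p_n(b)\ge1/2$.

**Theorem 2.6.** *Let $1\le b\le n$.*

*(i) For every $\alpha\in(0,1)$ and every distribution in $\mathscr P_n(b)$, the interval*
$$
\overline X_n\pm\left(\sqrt{\frac{\log(2/\alpha)}{2n}}+\frac{\log(8/\alpha)}b\right)
$$
*contains $\mu_0$ with probability at least $1-\alpha$.*

*(ii) Let $\alpha\le1/20$, and take any interval, possibly randomized, with coverage at least $1-\alpha$ over $\mathscr P_n(b)$. When the data are i.i.d. Bernoulli$(1/2)$, its length is at least*
$$
\min\Big\{\frac12,\ \frac{\log(1/\alpha)}{200\,b}\Big\}
$$
*with probability at least $1/2$.*

The interval in (i) is Hoeffding's interval widened by $\log(8/\alpha)/b$. For $b\le\sqrt n$, its intersection with $[0,1]$ matches (ii) up to a universal constant.

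With $b^2$ independent observations, the length would grow only as $\sqrt{\log(1/\alpha)}$. The sample is therefore worth the order of $b^2$ independent observations at a fixed level, and $b^2/\log(1/\alpha)$ of them when $e^{-b}\le\alpha\le1/20$. Part (ii) with $\alpha=e^{-k}$, together with Markov's inequality, also shows that the factor $k^2$ in Theorem 2.2 cannot be replaced by $o(k)$.

## 3. Conclusion

This paper takes the likely independence of one randomized subsample as its only restriction on dependence. Under the stated moment conditions, a subsample size $b\le\sqrt n$ guarantees the rate $1/b$ for the full-sample mean, and a size of larger order than $\sqrt n$ validates the ordinary $t$-test. Two questions remain open. One is whether the factor $k^2$ in Theorem 2.2 can be reduced to $k$. The other is the rate of convergence in Theorem 2.4.

## 4. Appendix: Mathematical Proofs

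**Proof of Theorem 2.1:** Let $v_i=Z_i/\sigma$, regarded as vectors of norm at most one in $L^2$. For nonnegative weights $\nu=(\nu_1,\dots,\nu_n)$, put
$$
w=\sum_i\nu_i,\qquad v=\sum_i\nu_iv_i,\qquad r=\|v\|_2\le w .
$$
Let $N_b(\nu)$ be the sum of $\nu_{i_1}\cdots\nu_{i_b}$ over all $(i_1,\dots,i_b)\in[n]^b$ such that $\langle v_{i_s},v_{i_t}\rangle\le0$ whenever $s\neq t$. We show by induction on $b$ that, for all $\nu$,
$$
N_b(\nu)\le\Phi_b(w,r)\equiv(w-r)^{b-1}\big(w+(b-1)r\big).
$$
On $0\le r\le w$, the function $\Phi_b$ is nondecreasing in $w$ and nonincreasing in $r$. For $b=1$, both sides equal $w$.

Let $b\ge2$. Obtain $\nu^{(i)}$ from $\nu$ by setting to zero the weights of all $j$ with $\langle v_i,v_j\rangle>0$. Let $d_i$ be the total weight removed, and let $a_i=\min\{d_i,r\}$. Then $\nu^{(i)}$ has total weight at most $w-a_i$, and its weighted sum of vectors has norm at least $r-a_i$. By the induction hypothesis and monotonicity,
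$$
N_b(\nu)=\sum_i\nu_iN_{b-1}(\nu^{(i)})\le(w-r)^{b-2}\sum_i\nu_i\big(w+(b-2)r-(b-1)a_i\big).
$$
We have both $\langle v_i,v\rangle\le d_i$ and $\langle v_i,v\rangle\le r$. Hence $\sum_i\nu_ia_i\ge\sum_i\nu_i\langle v_i,v\rangle=r^2$, and
$$
N_b(\nu)\le(w-r)^{b-2}\big(w^2+(b-2)rw-(b-1)r^2\big)=\Phi_b(w,r).
$$
Taking $\nu_i=1/n$ gives (2.1).

The indices $I_1,\dots,I_b$ are distinct with probability $\prod_{j<b}(1-j/n)$, and given this event they form a copy of $S_b$. This gives (2.2). For $b\le\sqrt n$, the product is at least $1/2$. With $x=(b-1)\rho$, the right side of (2.2) is at most $(1+x)e^{-x}\le2e^{-x/2}$, which gives (2.3). $\blacksquare$

For a function $f$ on the subsets of a finite set $V$, define the Fourier coefficients
$$
\hat f(A)=\mathbf E\big[f(G)(-1)^{|A\setminus G|}\big],\qquad A\subset V,
$$
where $G$ is uniform over all subsets of $V$. We identify subsets with points of $\{0,1\}^V$.

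We use Håstad's switching lemma in the form given by O'Donnell (2014, Section 4.4). Let a Boolean function be a conjunction of clauses, each a disjunction of at most $k$ literals. Independently leave each variable free with probability $\delta$, and otherwise fix it by a fair coin. Then the probability that the restricted function has decision tree depth at least $t$ is at most $(5\delta k)^t$.

**Lemma 4.1.** *Let $W(G)=\exp\big(-\sum_{T\subset G:\,|T|=k}a_T\big)$ for $G\subset V$, where all $a_T\ge0$. Then for every $j\ge1$,*
$$
\sum_{|A|=j}|\hat W(A)|\le(20k)^j .
$$

**Proof:** Form a random family of $k$-sets by including each $T$ independently with probability $1-e^{-a_T}$. Then $W(G)$ is the probability that $G$ contains no member of the family. By convexity, it suffices to prove the bound for the indicator $f$ that $G$ contains no member of a fixed family of $k$-sets. This $f$ is a conjunction of clauses with $k$ literals.

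The rest is the argument of Mansour (1995). Let $f'$ be the random restriction of $f$ with $\delta=1/(20k)$, viewed as a function on the whole cube. Then $\mathbf E\hat{f'}(A)=\delta^{|A|}\hat f(A)$. A decision tree of depth $t$ has at most $2^t$ leaves, and the absolute Fourier coefficients of the indicator of a leaf sum to one. If the depth is zero, the coefficients at all $A\ne\varnothing$ vanish. Therefore
$$
\sum_{A\ne\varnothing}\delta^{|A|}|\hat f(A)|\le\mathbf E\sum_{A\ne\varnothing}|\hat{f'}(A)|\le\sum_{t\ge1}2^t(5\delta k)^t=1.\qquad\blacksquare
$$

Let $I=(I_1,I_2,\dots)$ be i.i.d. uniform on $[n]$. For finite sets $T$ and $G$ of positive integers, define
$$
c_T=\Big(\mathbf E\Big[\prod_{t\in T}Z_{I_t}\,\Big|\,I\Big]\Big)_+,\qquad D(G)=\sum_{T\subset G:\,|T|=k}c_T .
$$
These depend on the indices and not on the realized data. Write $\overline Z_n=\overline X_n-\mu_0$ and $y=\|\overline Z_n\|_k$.

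**Lemma 4.2.** *Let $k$ be even, $\max_i\|Z_i\|_k\le1$, and $N\ge2k$. If $P\{D([N])\le\eta\}\ge e^{-1}$ for some $\eta>0$, then*
$$
y\le\max\left\{\frac{1280k^2}N,\ 2\left(2e\eta\Big/\binom Nk\right)^{1/k}\right\}.
$$

**Proof:** Put $W(G)=e^{-D(G)/\eta}$. Let $H$ be uniform over the subsets of $\{k+1,\dots,N\}$, independent of everything else. We bound
$$
Q=\mathbf E\Big[W(H\cup[k])\prod_{t=1}^kZ_{I_t}\Big]
$$
from above and from below.

For the upper bound, let $G$ be uniform over the subsets of $[N]$. Since the indices are exchangeable,
$$
\mathbf E[W(G)D(G)]=\binom Nk2^{-k}\,\mathbf E\big[W(H\cup[k])\,c_{[k]}\big]\ge\binom Nk2^{-k}Q .
$$
As $xe^{-x/\eta}\le\eta/e$ for $x\ge0$, we obtain
$$
Q\le\frac{2^k\eta}{e\binom Nk}.\tag{4.1}
$$

For the lower bound, let $\mathbf E_H$ denote the average over $H$ alone. For $A\subset[k]$, define
$$
\Delta_A=\sum_{J\subset A}(-1)^{|A\setminus J|}\,\mathbf E_HW(H\cup J).
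$$
By inclusion and exclusion, $\mathbf E_HW(H\cup[k])=\sum_{A\subset[k]}\Delta_A$. The variable $\Delta_A$ does not involve $I_t$ for $t\in[k]\setminus A$. Averaging over these indices gives
$$
Q=\sum_{A\subset[k]}\mathbf E\Big[\Delta_A\,\overline Z_n^{\,k-|A|}\prod_{t\in A}Z_{I_t}\Big].\tag{4.2}
$$
The term with $A=\varnothing$ equals $y^k\,\mathbf EW(H)$. It is at least $e^{-2}y^k$, because $W(H)\ge W([N])$ and $W([N])\ge e^{-1}$ with probability at least $e^{-1}$.

Let $|A|=j\ge1$. By Hölder's inequality, applied with the indices fixed, the corresponding term has absolute value at most $y^{k-j}\,\mathbf E|\Delta_A|$. Regard $W$ as a function on the subsets of $V=A\cup\{k+1,\dots,N\}$. Then $\Delta_A=2^j\hat W(A)$. By exchangeability, $\mathbf E|\hat W(A')|$ is the same for all $j$-subsets $A'$ of $V$. Lemma 4.1, applied for each value of the indices, therefore gives
$$
\mathbf E|\Delta_A|\le(40k)^j\Big/\binom{N-k+j}j .
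$$
There are $\binom kj$ such sets $A$, and
$$
\binom kj\Big/\binom{N-k+j}j\le\Big(\frac k{N-k+1}\Big)^j\le\Big(\frac{2k}N\Big)^j .
$$
With $a=80k^2/N$, it follows from (4.2) that
$$
Q\ge e^{-2}y^k-\sum_{j=1}^ka^jy^{k-j}.
$$
If $y\le16a$, the lemma holds. Otherwise the last sum is at most $y^k/15\le y^k/(2e^2)$. Then $y^k\le2e^2Q$, and (4.1) completes the proof. $\blacksquare$

**Proof of Theorem 2.2:** By scaling, take $M=1$. We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking a limit. Put $\eta=\binom bk\varepsilon$. As $b\le\sqrt n$, the indices $I_1,\dots,I_b$ are distinct with probability at least $1/2$. Hence $P\{D([b])\le\eta\}\ge p/2$.

Let $g=\lceil\log(2/p)\rceil\le2\log(e/p)$ and $N=\lfloor b/g\rfloor$. If $N<2k$, then $b<2kg$, and the claim follows from $y\le1$.

Suppose that $N\ge2k$. The set $[b]$ contains $g$ disjoint blocks of size $N$. Their values of $D$ are i.i.d., and each is at most $D([b])$. Thus
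$$
P\{D([N])\le\eta\}\ge(p/2)^{1/g}\ge e^{-1}.
$$
Moreover, $N\ge b/(2g)$ and $\binom bk/\binom Nk\le(2b/N)^k\le(4g)^k$. Lemma 4.2 now gives
$$
y\le\max\{2560\,gk^2/b,\ 19\,g\,\varepsilon^{1/k}\}.\qquad\blacksquare
$$

The next lemma is a known inequality from reliability theory; see Grimmett (1999, Section 2.5). Its short proof is included.

**Lemma 4.3.** *Let $\mathcal I$ be a family of subsets of $[n]$ that is closed under taking subsets. Let $S$ omit each index independently with probability $s$, and put $h(s)=P\{S\in\mathcal I\}$. Then $h(s^\gamma)\le h(s)^\gamma$ for all $\gamma\ge1$.*

**Proof:** We use induction on $n$. For $n=0$, the function $h$ is zero or one. For $n\ge1$, let $h_0\ge h_1$ be the conditional probabilities of $\{S\in\mathcal I\}$, at parameter $s$, given $n\notin S$ and given $n\in S$. By the induction hypothesis,
$$
h(s^\gamma)\le s^\gamma h_0^\gamma+(1-s^\gamma)h_1^\gamma\le\big(sh_0+(1-s)h_1\big)^\gamma=h(s)^\gamma .
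$$
The second inequality holds because its two sides agree at $h_0=h_1$, and the right side has the larger derivative in $h_0$. $\blacksquare$

**Proof of Theorem 2.3:** Replacing $X_i$ by $1-X_i$ if necessary, assume $0<u\le b$. Let $s=e^{-u/n}$. Take $S$ and $h$ as in Lemma 4.3, with $\mathcal I$ the family of independent sets. Define $f_i\in[0,1]$ by
$$
s+(1-s)f_i=s\,e^{uX_i/n},
$$
and put $F(A)=\prod_{i\in A}f_i$ and $F^*(A)=\prod_{i\in A}\mathbf Ef_i$. Taking expectations over both $S$ and the data,
$$
\mathbf EF(S)=s^n\,\mathbf Ee^{u\overline X_n},\qquad\mathbf EF^*(S)=s^n\prod_{i=1}^n\mathbf Ee^{uX_i/n}.
$$
Let $\chi$ be the indicator of $\mathcal I$. Since $\mathbf EF(A)=F^*(A)$ for every $A\in\mathcal I$,
$$
\mathbf E[\chi(S)F(S)]=\mathbf E[\chi(S)F^*(S)].
$$

For each value of the data, $\chi$, $F$ and $F^*$ are nonincreasing functions of the set. Harris's inequality states that two nonincreasing functions of independent bits have nonnegative covariance. Applying it with the data held fixed, we obtain
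$$
h(s)\,\mathbf EF(S)\le\mathbf E[\chi(S)F(S)]\le\mathbf EF^*(S)
$$
and
$$
h(s)\,\mathbf EF^*(S)\le\mathbf E[\chi(S)F^*(S)]\le\mathbf EF(S).
$$
Hence the absolute difference in the theorem is at most $-\log h(s)$.

At the parameter $s_0=e^{-b/n}$, each index is included with probability at most $b/n$. An integer mean of a binomial distribution is also a median (Kaas and Buhrman (1980)), so $P\{|S|\le b\}\ge1/2$. Given $|S|=j\le b$, the set $S$ is independent with probability $p_n(j)\ge p$. Thus $h(s_0)\ge p/2$. Lemma 4.3 with $\gamma=b/u$ gives $h(s)\ge(p/2)^{u/b}$. $\blacksquare$

**Proof of Theorem 2.4:** Since $p_n$ is nonincreasing, $p_n(\lfloor\sqrt n\rfloor)$ is bounded away from zero for large $n$. By (2.3), there is a constant $C$ such that, for large $n$ and every measurable $\phi$,
$$
\operatorname{Var}\Big(n^{-1/2}\sum_i\phi(Z_i)\Big)\le C\max_i\mathbf E\phi(Z_i)^2.\tag{4.3}
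$$
For an integer $K\ge1$, let
$$
Y_i=Z_i1\{|Z_i|\le K\},\qquad\sigma_{n,K}^2=\frac1n\sum_i\operatorname{Var}(Y_i),\qquad\delta_K=\sup_{i,n}\mathbf E(Z_i-Y_i)^2 .
$$
Then $\delta_K\to0$ and $|\sigma_{n,K}-\sigma_n|\le\sqrt{\delta_K}$. By a diagonal argument, it suffices to consider a subsequence along which $\sigma_n\to\sigma_\infty>0$ and $\sigma_{n,K}\to\sigma_{\infty,K}$ for every $K$.

Fix $t\in\mathbf R$. Apply Theorem 2.3 to $(Y_i+K)/(2K)$ with $u=2Kt\sqrt n=o(b_n)$. This gives
$$
\log\mathbf E\exp\Big(\frac t{\sqrt n}\sum_i(Y_i-\mathbf EY_i)\Big)=\sum_i\log\mathbf E\exp\Big(\frac{t(Y_i-\mathbf EY_i)}{\sqrt n}\Big)+o(1)\to\frac{t^2\sigma_{\infty,K}^2}2,
$$
where the limit follows by Taylor expansion, since the $Y_i$ are bounded. Convergence of moment generating functions yields $n^{-1/2}\sum_i(Y_i-\mathbf EY_i)\to_dN(0,\sigma_{\infty,K}^2)$. By (4.3), this sum differs from $\sqrt n\,\overline Z_n$ by a centered variable with variance at most $C\delta_K$. Letting $K\to\infty$ gives $\sqrt n\,\overline Z_n\to_dN(0,\sigma_\infty^2)$.

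Finally, $n^{-1}\sum_i(Y_i^2-\mathbf EY_i^2)\to_P0$ by (4.3), and $\mathbf E|Z_i^2-Y_i^2|\le\delta_K$. Therefore $\hat\sigma^2-\sigma_n^2\to_P0$. $\blacksquare$

**Proof of Theorem 2.5:** We drop the subscript $n$ from $R_n$, $b_n$ and $B_n$. The one-cluster array satisfies the moment and independence conditions of (i), so the first steps cover both parts. In both parts, $B\to\infty$, $b=o(B^2)$, $\sqrt R\,b=o(n)$, and the bias adjustment of the test under consideration tends to zero.

Applying (2.3) to $Z_i$ and to $Z_i^2$ gives
$$
\hat\sigma^2=\sigma_n^2+o_P(1),\qquad\theta\equiv(\overline X_n-\mu_0)/\hat\sigma=O_P(1/B).
$$
Put $x_i=(X_i-\overline X_n)/\hat\sigma$ and $\hat m_q=n^{-1}\sum_ix_i^q$. Then $\hat m_1=0$, $\hat m_2=1$ and $\hat m_8=O_P(1)$. Define
$$
V_r=\frac1{\sqrt b}\sum_{i\in A_r}x_i,\qquad U_r=V_r^2-\frac1b\sum_{i\in A_r}x_i^2,\qquad V=\frac{\sum_rV_r}{\sqrt R},\qquad U=\frac{\sum_rU_r}{\sqrt R}.
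$$
Then $S_M(\overline X_n)=V^2$, $S_U(\overline X_n)=U$, and
$$
S_M(\mu_0)=(V+\sqrt{Rb}\,\theta)^2,\qquad S_U(\mu_0)=U+\frac{2(b-1)}{\sqrt b}\theta V+\sqrt R(b-1)\theta^2.\tag{4.4}
$$

Let $\mathbf E^*$ denote expectation given the data. We have
$$
\mathbf E^*V_r=0,\qquad\mathbf E^*V_r^2=\frac{n-b}{n-1}\to1,\qquad\sqrt R\,\mathbf E^*U_r=-\frac{\sqrt R(b-1)}{n-1}\to0 .
$$
The averages of $x_i^2x_j^2$, $x_i^2x_jx_l$ and $x_ix_jx_lx_q$ over distinct indices are, respectively,
$$
a_2=\frac{n-\hat m_4}{n-1},\qquad a_3=\frac{2\hat m_4-n}{(n-1)(n-2)},\qquad a_4=-\frac{3a_3}{n-3}.
$$
Hence, with $s_n^2=2(b-1)/b\in[1,2]$,
$$
\mathbf E^*U_r^2=\frac{b-1}b\big(2a_2+4(b-2)a_3+(b-2)(b-3)a_4\big)=s_n^2+o_P(1).
$$

By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Together with the Marcinkiewicz–Zygmund inequality, this gives $\mathbf E^*V_r^8\le C\hat m_8$, and hence $\mathbf E^*U_r^4\le C'\hat m_8$. The pairs $(V_r,U_r)$ are conditionally i.i.d. By Lyapunov's theorem, the conditional distributions of $V$ and of $U/s_n$ converge in probability to $N(0,1)$. The critical values therefore differ by $o_P(1)$ from the $1-\alpha$ quantiles of $\chi_1^2$ and $N(0,s_n^2)$. The middle term of $S_U(\mu_0)$ in (4.4) is $O_P(\sqrt b/B)=o_P(1)$.

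(i) If $\kappa_{M,n}\to0$, then $\sqrt{Rb}\,\theta=o_P(1)$. If $\kappa_{U,n}\to0$, then $\sqrt R(b-1)\theta^2=o_P(1)$. The result follows from (4.4).

(ii) For the one-cluster array, $\overline X_n=\xi\lfloor n/B\rfloor/n+O_P(n^{-1/2})$ and $\hat\sigma\to_P1$. Thus $B^2\theta^2\to_P1$. By (4.4), $S_M(\mu_0)$ has a noncentral $\chi_1^2$ limit with noncentrality $\kappa$, and $S_U(\mu_0)\ge U+\kappa/2+o_P(1)$. In each case the lower limit of the rejection probability exceeds $\alpha$. $\blacksquare$

**Proof of Theorem 2.6:** (i) Hoeffding's lemma gives $\log\mathbf Ee^{tZ_i}\le t^2/8$. By Theorem 2.3, for $0<u\le b$,
$$
\log\mathbf Ee^{\pm u\overline Z_n}\le\frac{u^2}{8n}+\frac{u\log4}b .
$$
Put $L=\log(2/\alpha)$. By Markov's inequality,
$$
P\Big\{|\overline Z_n|>\frac{\log4}b+\frac u{8n}+\frac Lu\Big\}\le\alpha .
$$
For $u=\min\{b,\sqrt{8nL}\}$, we have $u/(8n)+L/u\le\sqrt{L/(2n)}+L/b$, which proves (i).

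(ii) Put
$$
r=\Big\lfloor\log_2\frac3{20\alpha}\Big\rfloor\ge1,\qquad\gamma=\min\Big\{1,\frac{r\log2}{20b}\Big\},\qquad\delta=\frac\gamma{2(1+\gamma)} .
$$
Draw $a_1,\dots,a_n$ i.i.d. from the vector space $\mathbf F_2^r$. Each is zero with probability $1-\gamma$ and is otherwise uniform over the nonzero vectors.

Given $a=(a_1,\dots,a_n)$, construct the data as follows. Let $\zeta$ be uniform on $\mathbf F_2^r$. If $a_i=0$, let $X_i$ be Bernoulli$(1/2+\delta)$. If $a_i\ne0$, let $X_i=\max\{a_i\cdot\zeta,\,E_i\}$, where the inner product is taken modulo two and $E_i$ is Bernoulli$(2\delta)$. The vector $\zeta$ and all these Bernoulli variables are independent. For each $a$, every $X_i$ has mean $1/2+\delta$. Moreover, a set $A$ is independent whenever the nonzero vectors $a_i$, $i\in A$, are linearly independent.

For a nonempty set $T$, the probability that the $a_i$, $i\in T$, are all nonzero and sum to zero is at most $\gamma^{|T|}/(2^r-1)$. A union bound and the convexity of $x\mapsto2^{rx}$ give
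$$
\mathbf E_a[1-p_n(b)]\le\frac{(1+\gamma)^b-1}{2^r-1}\le\frac{2^{r/20}-1}{2^r-1}\le\frac1{20}.
$$
Call $a$ *good* if the distribution of the data given $a$ lies in $\mathscr P_n(b)$. By Markov's inequality, $a$ is good with probability at least $9/10$.

The event $\{\zeta=0\}$ has probability $2^{-r}$ and is independent of $a$. Given this event, and averaging over $a$, the $X_i$ are i.i.d. Bernoulli with mean
$$
(1-\gamma)(1/2+\delta)+2\gamma\delta=1/2 .
$$
Let $P_0$ denote this distribution, and let $\mathcal C$ be the interval. The coverage requirement implies
$$
\alpha\ge P\{a\text{ is good},\ \zeta=0,\ 1/2+\delta\notin\mathcal C\}\ge2^{-r}\Big(P_0\{1/2+\delta\notin\mathcal C\}-\frac1{10}\Big).
$$
Since $2^r\alpha\le3/20$, we obtain $P_0\{1/2+\delta\notin\mathcal C\}\le1/4$. The same argument for the data $1-X_i$ gives $P_0\{1/2-\delta\notin\mathcal C\}\le1/4$.

With $P_0$-probability at least $1/2$, the interval therefore contains both points and has length at least $2\delta\ge\gamma/2$. Finally, $\log_2(1/\alpha)<r+4\le5r$, so $\gamma\ge\min\{1,\log(1/\alpha)/(100b)\}$. $\blacksquare$
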